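# Minimax Regret of Structured Generalized Tensor Bandits on the Frobenius Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor bandits model decisions whose reward depends on several interacting factors. How much a low-dimensional structure reduces their regret has been unknown, even when every tensor in the unit Frobenius ball is an available arm. We determine the minimax regret on this ball, up to logarithmic factors, for tensor-wise low-rankness, slice-wise sparsity and low-rankness, and fiber-wise and entry-wise sparsity. In every case it is $\min\{T,\sqrt{(rD+f^2)T}\}$, where $D$ is the number of entries, $r$ is the rank or sparsity, and $f$ is the number of degrees of freedom. For order $N\ge3$, side $d$ and multi-linear rank $r$, the rate is $(\sqrt r\,d^{N/2}+r^N)\sqrt T$. One polynomial-time algorithm attains all these rates under generalized linear rewards. It needs neither the structure, nor the rank, nor any condition on singular values.

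## I. Introduction

In a linear bandit, an agent repeatedly chooses a feature vector and observes a noisy reward. When a decision combines several factors, such as a drug, a target and a disease, the features and the unknown parameter are naturally tensors. Binary and count rewards further call for a generalized linear model. Ignoring the tensor structure costs regret $d^N\sqrt T$ for order $N$ and side $d$, so the central question is how much a structural assumption saves.

Li, Yang, Wang and Tang [1] treat several structures with one algorithm, G-ELTC, which explores uniformly, solves a regularized problem and then commits. For multi-linear rank $r$ they state the bound $\tilde O((rd^N)^{1/3}T^{2/3})$, with no dependence on the number of arms. Shi, Shen and Sidiropoulos [2] obtain a leading term $\tilde O(d^2r^{N-2}\sqrt T)$ when the nonzero singular values are bounded below. On the Frobenius ball they prove the lower bound $\Omega(r^N\sqrt T)$, and they conjecture that it can be raised to $\Omega(dr^{N-1}\sqrt T)$. Even for matrices, the bound of [5] on this ball matches the lower bound $\Omega(dr\sqrt T)$ of [4] only when the parameter is well conditioned.

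This paper closes these gaps. The contributions are as follows.

- We prove matching upper and lower bounds on the ball for all four structures of [1], at every rank and horizon and for every fixed order. The rate has two parts: a cost $rD$ for locating the structure and a cost $f^2$ for estimating within it.
- We give one polynomial-time algorithm for all these structures. It still explores and then commits, but it explores adaptively. Uniform exploration would need order $Df$ pulls.
- We show that, on the ball, the conjecture of [2] holds for small ranks and fails by a polynomial factor for intermediate ranks.
- We develop three tools. A sampler amplifies all large singular directions almost equally, at a cost independent of the condition number. A lemma shows that one random slice reveals a substantial part of a tensor. A structure-independent lower bound needs only one-dimensional moments of a prior.

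## II. Preliminaries and Notations

Tensors have a fixed order $N\ge2$ and $D=d_1\cdots d_N$ entries. We write $\mathcal M_n(\mathcal A)$ for the mode-$n$ unfolding and $\mathcal A\times_nB$ for the mode-$n$ product, so that $\mathcal M_n(\mathcal A\times_nB)=B\mathcal M_n(\mathcal A)$. The Euclidean or operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the nuclear norm is $\|\cdot\|_*$. All projectors are orthogonal. For a matrix $A$, the projector onto its left singular vectors with singular value at least $\tau$ is $P_\tau(A)$.

**Definition 1 (Tensor-wise class).** Let $d_1=\dots=d_N=d$ and $1\le r\le d$. This class consists of the tensors whose $N$ unfoldings all have rank at most $r$. Put $f=r^N+dr$. For upper bounds, tensors of other shapes can be padded with zeros.

**Definition 2 (Slice-wise class).** Divide the modes into three groups, possibly empty, and view a tensor as an array of size $p_1\times p_2\times p_3$. For $1\le r\le p_3\min(p_1,p_2)$, this class consists of the arrays with $\sum_k\operatorname{rank}(\Theta_{\cdot\cdot k})\le r$. Put $f=r\max(p_1,p_2)$.

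Definition 2 includes low-rank matrices ($p_3=1$), fiber-wise sparsity ($p_2=1$) and entry-wise sparsity ($p_1=p_2=1$).

**Definition 3 (Complexity).** The complexity of a class is
$$Q=rD+f^2 .$$
We write $Q(\Theta)$ for the least complexity of a class containing $\Theta$.

Constants $c,C>0$ depend only on $N$, the link function and the noise level. For an accuracy $\varepsilon\in(0,1]$ and a failure probability $\delta$, let $L=C_0\log(2D/(\varepsilon\delta))$ with $C_0$ large. The notation $\tilde O$ hides a power of $L$, or of $\log(2DT)$ in regret bounds, with an exponent depending on $N$. *With high probability* (w.h.p.) means with failure probability at most $\operatorname{poly}(D,1/\varepsilon,L)e^{-L}$, which is below $\delta$. All thresholds in our subroutines are at least $1/\operatorname{poly}(D,1/\varepsilon,L)$.

## III. Problem Setting

In round $t\in[T]$ the agent pulls an arm $\mathcal X_t$ and receives
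$$y_t=\mu(\langle\mathcal X_t,\Theta^*\rangle)+\epsilon_t .$$

**Assumption 1 (Arms and parameter).** The arms are all tensors with $\|\mathcal X\|_F\le1$, and $\|\Theta^*\|_F\le1$.

**Assumption 2 (Noise).** Given the past and the arm, $\epsilon_t$ has mean zero and $\mathbb P(|\epsilon_t|>u)\le2e^{-u/\sigma}$ for a known constant $\sigma$.

**Assumption 3 (Inverse link function).** The function $\mu$ is known, nondecreasing and analytic on a neighborhood of $[-1,1]$, with $\mu'(0)>0$. Its Lipschitz constant on $[-1,1]$ is $k_\mu$.

The regret is
$$R_T=\sum_{t\le T}\big[\mu(\|\Theta^*\|_F)-\mu(\langle\mathcal X_t,\Theta^*\rangle)\big].$$

**Remark 1.** Linear, logistic and Poisson rewards satisfy these assumptions. Lower bounds are stated for the *Gaussian model*, where $\mu(x)=x$ and the noise is standard normal. Corollary 3 treats finitely many random contexts.

## IV. Main Results

### A. The Unified Algorithm

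We first consider estimation. A *query* at a tensor $\mathcal Z$ returns $\langle\mathcal Z,\Theta^*\rangle$ plus independent standard normal noise, and *costs* $1+\|\mathcal Z\|_F^2$. In the Gaussian model one obtains it by pulling $\mathcal Z/\sqrt n$ exactly $n=\max\{1,\lceil\|\mathcal Z\|_F^2\rceil\}$ times and dividing the total reward by $\sqrt n$. Lemma 3 in Appendix B simulates the Gaussian model under Assumptions 1–3 with polylogarithmic overhead.

The main primitive draws a random vector from the significant part of a column space.

**Lemma 1 (Flat sampler).** Let $A\in\mathbb R^{p\times q}$ be accessible by queries, with $\|A\|\le1$, and let $\tau\le1$. Suppose that at most $k\ge1$ singular values of $A$ exceed $\tau/(3L)$. There is a procedure which returns $\boldsymbol w\sim\mathcal N(0,S)$, where
$$\tfrac1{12}P_\tau(A)\preceq S\preceq I,\qquad \operatorname{tr}S\le CLk .$$
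Its cost is $\tilde O(p(p+q)/\tau^2)$ w.h.p.

We call $\tau$ the *level* of the sampler. Power iteration would not give this guarantee, because the largest singular values would dominate its output.

For a tensor of unit norm and rank $r$, the relevant level is $r^{-1/2}$. One sample then costs about $rD$, and the $r$ samples needed to span a mode cost $r^2D$. To save the extra factor $r$, we draw only polylogarithmically many samples at this price and use them to slice the tensor. Everything else is learned from smaller tensors.

**Theorem 1 (Error for parameter estimation).** Under Assumptions 1–3, there is a polynomial-time procedure with inputs $\varepsilon$ and $\delta$ such that, with probability at least $1-\delta$, it stops after $\tilde O(Q(\Theta^*)/\varepsilon^2)$ pulls and returns $\hat\Theta$ with $\|\hat\Theta-\Theta^*\|_F\le\varepsilon$.

The bandit algorithm refines this estimate until further exploration no longer pays.

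> **Algorithm 1: Adaptively Explore Then Commit**
>
> **Input:** horizon $T$.
>
> 1. Set $\hat\Theta=0$ and $\varepsilon=1$.
> 2. Run the procedure of Theorem 1 with accuracy $\varepsilon/2$ and $\delta=(2T)^{-2}$, making one pull per round. Whenever it finishes, replace $\hat\Theta$ by its output, halve $\varepsilon$ and run it again.
> 3. After each round $t$, check whether $\|\hat\Theta\|_F\ge2\varepsilon\sqrt{T/t}$ or $\varepsilon\le1/T$. If so, pull $\hat\Theta/\|\hat\Theta\|_F$ in all remaining rounds (the zero arm if $\hat\Theta=0$).

**Remark 2.** Uniform exploration cannot match Theorem 1. Each class contains a linear subspace of dimension $f'\ge f/2$ (Appendix G). Draw $\Theta^*$ uniformly from its unit sphere. In the Gaussian model, a uniformly random unit arm gives at most $1/(2D)$ nats of information, while each cap $\{\Theta:\langle\mathcal X,\Theta\rangle\ge1/2\}$ has mass at most $e^{-f'/8}$. For large $f$, Fano's inequality therefore requires $\Omega(Df)$ pulls to reach correlation $1/2$. At bounded multi-linear rank this is $d^{N+1}$, against $\tilde O(d^N)$ in Theorem 1.

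### B. Regret Analysis

**Theorem 2 (Regret upper bound).** Under Assumptions 1–3, Algorithm 1 runs in time polynomial in $D$ and $T$ and satisfies
$$\mathbb E(R_T)=\tilde O\Big(\min\big\{T,\sqrt{Q(\Theta^*)\,T}\big\}\Big).$$

**Theorem 3 (Structure-independent lower bound).** In the Gaussian model, draw $\Theta^*$ from any prior on the unit ball. Let $p\ge1$ and $m>0$, and suppose that $(\mathbb E|\langle\mathcal X,\Theta^*\rangle|^p)^{1/p}\le m$ for every fixed arm $\mathcal X$. If $T\le cp^2/m^2$, then every policy satisfies
$$\mathbb P\Big(\frac1T\sum_{t\le T}\langle\mathcal X_t,\Theta^*\rangle\le Cm\Big)\ge\frac45 .$$

Below, $R_T^\star$ denotes the minimax expected regret in the Gaussian model over the members of a class with norm at most one.

#### 1) Tensor-Wise Low-Rankness

This structure describes rewards that depend on a few latent features of each factor.

**Corollary 1.** For every fixed $N\ge2$, all $1\le r\le d$ and all $T\ge1$,
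$$R_T^\star=\tilde\Theta\Big(\min\Big\{T,\ \big(\sqrt r\,d^{N/2}+dr+r^N\big)\sqrt T\Big\}\Big).$$
The lower bound loses no logarithmic factor.

For $N=2$ the rate is $dr\sqrt T$. Thus the lower bound of [4] is attained on the ball, and the dependence on the smallest singular value in [5] is unnecessary.

For $N\ge3$, the conjectured rate $dr^{N-1}\sqrt T$ of [2] is a valid lower bound when $r\le d^{(N-2)/(2N-3)}$. It fails on the ball when $r=d^\gamma$ with $(N-2)/(2N-3)<\gamma<1$. For example, at $N=3$ and $r=\sqrt d$ the true rate is $d^{7/4}\sqrt T$, while the conjecture gives $d^2\sqrt T$. Corollary 1 also shows that, for $N\ge5$ and bounded $r$, the upper bound of [2] cannot hold without a condition on the signal.

#### 2) Slice-Wise Sparsity and Low-Rankness

Here only a few slices, for instance a few time periods, affect the reward, and each has low rank.

**Corollary 2.** For the slice-wise class and all $T\ge1$,
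$$R_T^\star=\tilde\Theta\Big(\min\Big\{T,\ \big(\sqrt{rD}+r\max(p_1,p_2)\big)\sqrt T\Big\}\Big).$$

For $d\times d\times d$ tensors with $r\le d$ the rate is $\sqrt{rd^3T}$. The bound stated in [1] for this structure is $(rd^3)^{1/3}T^{2/3}$.

#### 3) Extension to Other Structures and to Random Contexts

Corollary 2 gives the rate $\sqrt{sDT}$ for $s$ nonzero entries, and $(\sqrt{sD}+sd_1)\sqrt T$ for $s$ nonzero fibers of length $d_1$. The results also apply to uniform contexts on the sphere, the example of a context distribution given in [1].

**Corollary 3.** Let $\mu(x)=x$, and suppose that each round offers $K\ge2$ independent uniform points of the unit Frobenius sphere. Measure regret against the best offered arm. Then the bound of Theorem 2 is attained in polynomial time, with constants independent of $K$. For Gaussian noise and all sufficiently large $K$, the lower bounds of Corollaries 1 and 2 also hold.

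Since $\min\{T,\sqrt{QT}\}\le Q^{1/3}T^{2/3}$, this strengthens the two low-rank bounds of [1] for this model whenever $f^2\lesssim rD$. By Remark 2, uniform exploration cannot deliver those bounds uniformly in $K$.

## V. Conclusion

On the Frobenius ball, the single quantity $rD+f^2$ determines the minimax regret of the four structures studied here, and an efficient algorithm attains it without knowing the structure. The results are theoretical, and we have not optimized the logarithmic factors, whose exponent grows with the order. We do not determine the rate for arbitrary arm sets, or the exact dependence on $K$ for a moderate number of contexts.

## References

[1] J. Li, Y. Yang, Y. Wang and S. Tang, "A unified regularization approach to high-dimensional generalized tensor bandits," arXiv:2501.10722, 2025.

[2] C. Shi, C. Shen and N. D. Sidiropoulos, "On high-dimensional and low-rank tensor bandits," arXiv:2305.03884, 2023.

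[3] K.-S. Jun, R. Willett, S. Wright and R. Nowak, "Bilinear bandits with low-rank structure," *ICML*, 2019.

[4] Y. Lu, A. Meisami and A. Tewari, "Low-rank generalized linear bandit problems," *AISTATS*, 2021.

[5] B. Huang, K. Huang, S. Kakade, J. D. Lee, Q. Lei, R. Wang and J. Yang, "Optimal gradient-based algorithms for non-concave bandit optimization," *NeurIPS*, 2021.

[6] T. Lattimore and B. Hao, "Bandit phase retrieval," *NeurIPS*, 2021.

[7] K. Jang, C. Zhang and K.-S. Jun, "Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits," *ICML*, 2024.

[8] Z. Liu, Y. Kang and T. C. M. Lee, "Low-rank single-index bandits with unknown links: From matrices to tensors," arXiv:2609.33025, 2026.

[9] N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran, "Statistical complexity and optimal algorithms for nonlinear ridge bandits," *Ann. Statist.*, 2024.

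[10] E. Arias-Castro, E. J. Candès and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, 2013.

[11] M. L. Malloy and R. D. Nowak, "Near-optimal adaptive compressed sensing," *IEEE Trans. Inf. Theory*, 2014.

[12] A. Krishnamurthy and A. Singh, "Low-rank matrix and tensor completion via adaptive sampling," *NeurIPS*, 2013.

[13] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," *NeurIPS*, 2014.

[14] R. Frostig, C. Musco, C. Musco and A. Sidford, "Principal component projection without principal component analysis," *ICML*, 2016.

[15] Z. Allen-Zhu and Y. Li, "Faster principal component regression and stable matrix Chebyshev approximation," *ICML*, 2017.

[16] N. Halko, P.-G. Martinsson and J. A. Tropp, "Finding structure with randomness," *SIAM Review*, 2011.

[17] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, 1962.

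[18] V. Koltchinskii and K. Lounici, "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, 2017.

[19] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[20] P. Rusmevichientong and J. N. Tsitsiklis, "Linearly parameterized bandits," *Math. Oper. Res.*, 2010.

[21] Y. Luo and A. R. Zhang, "Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay," *Ann. Statist.*, 2024.

[22] M. Brennan, G. Bresler and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," *COLT*, 2018.

## Appendix A. Related Works

Low-rank matrix bandits with general arms are studied in [3], [4], [7], and tensor versions in [1], [2]. For a fixed number of random contexts, [8] obtains sharp rates for matrices and low-rank slices, with constants that depend on that number.

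The closest work is that of Huang et al. [5], who bring noisy power iteration [13] to bandits. For rank-$r$ matrices on the ball they prove regret $\tilde O(d\sqrt{rT}/\lambda_r)$, where $\lambda_r$ is the smallest nonzero singular value, and a $T^{2/3}$ bound free of $\lambda_r$. They also obtain rates of order $\sqrt{d^NT}$ for symmetric orthogonally decomposable tensors with rank-one arms. The cost of an initial search phase appears in [6] and [9] as well.

For entry-wise sparsity, the adaptive estimation rate is known [10], [11]. With Gaussian designs, tensor regression is believed to have a gap between statistical and computational limits [21]. Our results show that tensor bandits on the ball have no such gap beyond logarithms.

Several ingredients have precedents. Applying a spectral projector by polynomial filtering, without computing singular vectors, comes from [14], [15]. Spanning a column space by random samples is the range finder of [16], and recursion over slices appears in [12]. Lemma 4 is a quantitative form of an observation of Flanders [17]: in a linear space of matrices, every member maps the kernel of a member of maximal rank into the image of that member. Using the curvature of the ball to obtain $\sqrt T$ regret goes back to [20]. Lemma 3 is in the spirit of the rejection kernels of [22], and Lemma 10 adapts the proof of [19, Theorem 24.2].

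## Appendix B. Auxiliary Lemmas

**Lemma 2 (Gaussian facts).**

(i) [18] Let $W$ have $n$ independent $\mathcal N(0,S)$ columns, with $S\preceq I$. For $u\ge1$ put $x=(\operatorname{tr}S+u)/n$. With probability at least $1-e^{-u}$,
$$\|WW^\top/n-S\|\le C(\sqrt x+x).$$
In particular, $\|W\|^2\le C(n+\operatorname{tr}S+u)$ on this event, and $\mathbb E\|W\|^2\le C(n+\operatorname{tr}S)$.

(ii) Let $A$ be a matrix with centered jointly Gaussian entries, and put $G=\mathbb EAA^\top$ and $G'=\mathbb EA^\top A$. Then $\mathbb E\|AA^\top-G\|_F^2\le2\operatorname{tr}G'^2$.

*Proof of (ii).* Write $A=\sum_ig_iA_i$ with independent standard normal $g_i$. By Wick's formula, the left side equals
$$\sum_{i,j}\big(\|A_iA_j^\top\|_F^2+\langle A_iA_j^\top,A_jA_i^\top\rangle\big)\le2\sum_{i,j}\|A_iA_j^\top\|_F^2=2\operatorname{tr}G'^2 .\qquad\blacksquare$$

**Lemma 3 (Simulating the Gaussian model).** Under Assumptions 1–3, for any arm $\mathcal X$, a polylogarithmic number of pulls in $2/\delta$ produces a variable whose conditional law is within $\delta$ of $\mathcal N(\langle\mathcal X,\Theta^*\rangle,1)$ in total variation.

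*Proof.* Let $a=\langle\mathcal X,\Theta^*\rangle$ and $m=\lceil C\log(2/\delta)\rceil$. By analyticity there is a polynomial $q$ of degree at most $m$ with
$$\sup_{[-1,1]}|\mu-q|+|\mu'(0)-q'(0)|=O(e^{-cm}).$$
Let $\mathsf P_k$ be the Legendre polynomials, and put $\varphi(s)=\sum_{k\le m}(2k+1)\mathsf P_k'(0)\mathsf P_k(s)$. Then $|\varphi|\le(m+1)^4$ on $[-1,1]$. For $s$ uniform on this interval, orthogonality gives $\mathbb E[\varphi(s)q(sa)]=aq'(0)$.

Pull $s\mathcal X$, observe $y$, and let $Z$ be $\varphi(s)y/\mu'(0)$ clipped to $[-B,B]$, where $B=Cm^5$. By Assumption 2, $Z$ has conditional mean $a+O(e^{-cm})$.

Put $\sigma_0=8B\sqrt m$. In one trial, draw $x\sim\mathcal N(0,1)$ and $m$ successive variables $Z_i$ as above. Reject if $|x|>\sqrt m$. Otherwise accept $x$ with probability $h(x)/2$, where
$$h(x)=\sum_{k=0}^m\frac{\mathrm{He}_k(x)}{k!}\prod_{i\le k}\frac{Z_i}{\sigma_0}$$
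and $\mathrm{He}_k$ are the Hermite polynomials. Since $|\mathrm{He}_k(x)|\le(|x|+\sqrt k)^k$, the $k$th term is at most $4^{-k}/k!$ in absolute value. Thus $h(x)\in[1/2,3/2]$.

Successive conditioning and the Hermite generating function give
$$\mathbb E[h(x)\mid x]=e^{xa/\sigma_0-a^2/(2\sigma_0^2)}+O(e^{-cm}).$$
So the sub-density of an accepted value is within $O(e^{-cm})$, in $L^1$, of half the density of $\mathcal N(a/\sigma_0,1)$. The first value accepted in $m$ trials has this normal law up to $O(e^{-cm})$. Multiply it by $\sigma_0$, average $\lceil\sigma_0^2\rceil$ copies, and add independent normal noise to make the variance one. ∎

**Lemma 4 (One random slice).** Let $n,a,b$ be distinct modes of a tensor $\mathcal R$. Let $\boldsymbol w\sim\mathcal N(0,S)$ with $S\preceq I$, and put $\mathcal A=\mathcal R\times_n\boldsymbol w^\top$. Let $P_a,P_b$ be random projectors, which may depend on $\boldsymbol w$ in any way, such that
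$$\mathbb E\|\mathcal A\times_m(I-P_m)\|_F^2\le\eta^2\qquad\text{for }m=a,b.$$
Then
$$\max_{m\in\{a,b\}}\mathbb E\|\mathcal R\times_mP_m\|_F^2\ \ge\ \frac{\mathbb E\|\mathcal A\|_F^2}{2L^2}-\eta^2 .$$

*Proof.* By scaling, assume $\mathbb E\|\mathcal A\|_F^2=1$. Let $A=\mathcal M_a(\mathcal A)$, and define $G,G'$ as in Lemma 2. Both have trace one.

Put $J=\lceil\log_2(2d_a)\rceil$. For $0\le i<J$, let $E_i$ and $F_i$ be the spectral projectors of $G$ and $G'$ for the interval $(2^{-i-1},2^{-i}]$. Let $E_J$ and $F_J$ correspond to $[0,2^{-J}]$. The matrix $A$ is the orthogonal sum of $E_JAF_J$ and the $2J$ blocks
$$E_iAF_{\ge i},\qquad E_{>i}AF_i\qquad(0\le i<J).$$
We have $\mathbb E\|E_JAF_J\|_F^2\le d_a2^{-J}\le1/2$. Hence one of the $2J$ blocks, say $B$ with index $i$, has $\beta:=\mathbb E\|B\|_F^2\ge1/(4J)$.

Both $\mathbb EBB^\top$ and $\mathbb EB^\top B$ have norm at most $2^{-i}$ and trace $\beta$. Lemma 2(ii) gives $\mathbb E\operatorname{tr}(BB^\top)^2\le3\cdot2^{-i}\beta$. By Hölder's inequality,
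$$\beta\le(\mathbb E\|B\|_*)^{2/3}\big(\mathbb E\operatorname{tr}(BB^\top)^2\big)^{1/3},$$
so $\mathbb E\|B\|_*\ge2^{i/2}\beta/\sqrt3$.

Suppose first that $B=E_iAF_{\ge i}$. Then $\|B\|_*\le2^{(i+1)/2}\|G^{1/2}A\|_*$, and therefore $\mathbb E\|G^{1/2}A\|_*\ge\beta/\sqrt6\ge1/L$. On the other hand,
$$\|G^{1/2}A\|_*\le\|G^{1/2}P_a\|_F\|A\|_F+\|(I-P_a)A\|_F .$$
Since $S\preceq I$, we have $\|G^{1/2}P_a\|_F\le\|\mathcal R\times_aP_a\|_F$. Taking expectations and using the Cauchy–Schwarz inequality gives
$$1/L\le\big(\mathbb E\|\mathcal R\times_aP_a\|_F^2\big)^{1/2}+\eta,$$
which implies the claim.

If $B=E_{>i}AF_i$, apply the same argument to $A^\top$, with $P_b$ acting on the columns of $A$. ∎

## Appendix C. Proof of Lemma 1

*A noisy filter.* Put $m=\lceil2\sqrt L/\tau\rceil\le3\sqrt L/\tau$ and
$$H=\frac12\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.$$
Given $\boldsymbol x\in\mathbb R^p$, compute the following vectors up to index $2m$:
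$$\boldsymbol z_0=(\boldsymbol x,0),\qquad \boldsymbol z_1=H\boldsymbol z_0+\boldsymbol\xi_1,\qquad \boldsymbol z_{i+1}=2H\boldsymbol z_i-\boldsymbol z_{i-1}+\boldsymbol\xi_{i+1}.$$
Even iterates lie in $\mathbb R^p$ and odd iterates lie in $\mathbb R^q$. The noise $\boldsymbol\xi_i$ is $\mathcal N(0,I/m)$ on the corresponding block. Each coordinate of $\boldsymbol z_{i+1}$ comes from one query, of cost at most $1+m\|\boldsymbol z_i\|^2$.

In terms of the Chebyshev polynomials $\mathsf T_i$ and $\mathsf U_i$,
$$\boldsymbol z_i=\mathsf T_i(H)\boldsymbol z_0+\sum_{l=1}^i\mathsf U_{i-l}(H)\boldsymbol\xi_l .$$
Since $\|H\|\le1/2$, we have $\|\mathsf T_i(H)\|\le1$ and $\|\mathsf U_i(H)\|^2\le4/3$. The noise in each $\boldsymbol z_i$ therefore has covariance at most $3I$.

The Fejér weights $c_0=1/m$ and $c_i=2(1-i/m)/m$, for $1\le i<m$, sum to one and satisfy
$$\sum_ic_i\cos2i\theta=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2=:\psi(\theta).$$
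Because $\mathsf T_{2i}(\sin\theta)=(-1)^i\cos2i\theta$,
$$\sum_i(-1)^ic_i\boldsymbol z_{2i}=F\boldsymbol x+\boldsymbol\eta .$$
Here $\boldsymbol\eta$ is centered Gaussian, independent of $\boldsymbol x$, with covariance at most $3I$. The symmetric matrix $F$ has eigenvalue $\psi(\theta)\in[0,1]$ on a left singular vector with singular value $s=2\sin\theta$.

We have $\psi\le4/(ms)^2$ and $1-\psi=2\sum_ic_i\sin^2i\theta\le m^2s^2/2$. Consequently,
$$\psi\le\frac1L\quad\text{if }s\ge\tau,\qquad\qquad 1-\psi\le\frac1{2L}\quad\text{if }s\le\frac\tau{3L}.\tag{1}$$

*Amplification.* We may assume $k\le p$. Let $h\le L$ be the largest integer with $4^h\le p/k$. Start from $\boldsymbol x_0\sim\mathcal N(0,I)$, and use fresh runs of the filter to set
$$\boldsymbol x_{j+1}=2\boldsymbol x_j-(F\boldsymbol x_j+\boldsymbol\eta_j).$$
Return $\boldsymbol w=2^{-h-1}\boldsymbol x_h$. Each $\boldsymbol x_j$ is centered Gaussian, with
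$$(2I-F)^{2j}\preceq\operatorname{Cov}(\boldsymbol x_j)\preceq3\sum_{l=0}^j(2I-F)^{2l}\preceq4^{h+1}I .$$
Thus $S\preceq I$. The first part of (1) gives
$$S\succeq\tfrac14\big(1-\tfrac1{2L}\big)^{2h}P_\tau(A)\succeq\tfrac1{12}P_\tau(A).$$
The second part gives $\mathbb E\|\boldsymbol x_j\|^2\le4^{h+1}k+3e(h+1)p\le CLp$. Since $4^{h+1}>p/k$, it follows that $\operatorname{tr}S\le CLk$.

*Cost.* All iterates are centered Gaussian. Hence, w.h.p., their squared norms are $\tilde O(p)$ at even indices and $\tilde O(p+q)$ at odd indices. These iterates are used in $q$ and $p$ queries, respectively. Each of the $2mh$ steps therefore costs $\tilde O(mp(p+q))$. ∎

## Appendix D. Proof of Theorem 1

By Lemma 3 it suffices to work with queries.

Say that a set of tensors has a *learner of cost $Q$* if, for all $\varepsilon$ and $\delta$, there is a polynomial-time procedure with two properties. It spends $\tilde O(Q/\varepsilon^2)$ on every input. With probability at least $1-\delta$, it estimates any given member of norm at most one within Frobenius error $\varepsilon$. It is enough to bound the cost w.h.p. on members, since the procedure can be aborted at its budget.

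Multiplying modes by known contractions does not increase the norm, the multi-linear rank or the cost of a query. We use this freely, including to express a projected mode in an orthonormal basis.

Our procedures maintain a *residual* $\mathcal R=\Theta\times_1\Pi_1\cdots\times_N\Pi_N$, where the $\Pi_n$ are known projectors, initially the identity. To *deflate* mode $n$ by a projector $P$ is to replace $\Pi_n$ by the projector onto $\operatorname{range}(\Pi_n)\cap\ker P$. This raises the corank of $\Pi_n$ by at most $\operatorname{rank}P$. It lowers $\|\mathcal R\|_F^2$ by at least $\|\mathcal R\times_nP\|_F^2$.

### 1) Learning through unfoldings

**Lemma 5 (Range finder).** Let $A\in\mathbb R^{p\times q}$ satisfy $\|A\|\le1$, and let $\tau\le1$. Suppose that at most $k\ge1$ singular values exceed $\tau/(9L)$. W.h.p., at cost $\tilde O(kp(p+q)/\tau^2)$, one finds a projector $P$ of rank $\tilde O(k)$ with $\|(I-P)A\|\le\tau$.

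*Proof.* Let $B=\Pi A$ be the current residual. Its singular values are at most those of $A$. Draw $CLk$ samples from Lemma 1 for $B$ at level $\tau/3$, and deflate by their span to obtain $\Pi'$.

The sample covariance $\hat S$ satisfies $\Pi'\hat S=0$. For $C$ large, Lemma 2(i) therefore gives, w.h.p.,
$$\|\Pi'P_{\tau/3}(B)\|^2\le12\|\Pi'(S-\hat S)\Pi'\|\le\tfrac14 .$$
Thus $\|\Pi'A\|\le\|B\|/2+\tau/3$. Repeat $\lceil\log_2(3/\tau)\rceil$ times and return $P=I-\Pi$. ∎

**Lemma 6.** Order-$N$ tensors with $D'$ entries, sides at most $d$ and multi-linear rank at most $r$ have a learner of cost $r^2(D'+d^2)+r^{2N}$. In particular, $p\times q$ matrices of rank at most $r$ have a learner of cost $r^2(p+q)^2$.

*Proof.* Apply Lemma 5 to each unfolding, with $k=r$ and $\tau^2=\varepsilon^2/(4Nr)$. Projecting all modes onto the subspaces found changes the tensor by at most $\varepsilon/2$. The projected tensor has $M=\tilde O(r^N)$ coordinates. Measure each with variance $\varepsilon^2/(CLM)$, at total cost $\tilde O(M^2/\varepsilon^2)$. ∎

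### 2) Third-order tensors with one short mode

**Lemma 7.** For $k,r\le d$, tensors of size $k\times d\times d$ and multi-linear rank at most $r$ have a learner of cost $(r+k)^2d^2\sqrt k+r^4k^2$.

*Proof.* We deflate only mode 3. Suppose that $\|\mathcal R\|_F\le s$, where $s\le1$ is known. We show that the following four steps reduce the norm to $s/2$ with probability at least $2/3$.

(a) Apply Lemma 5 to $\mathcal M_1(\mathcal R)$ at level $sk^{-1/4}$. Because $\|\mathcal R\|_F\le s$, at most $81L^2\sqrt k$ singular values exceed the threshold in that lemma. We obtain a projector $P$ of rank $\tilde O(\sqrt k)$ such that $\mathcal B=\mathcal R\times_1(I-P)$ satisfies
$$\|\mathcal M_1(\mathcal B)\|^2\le s^2/\sqrt k .$$
The cost is $\tilde O(k^2d^2/s^2)$.

(b) Apply Lemma 5 to $\mathcal M_3(\mathcal R\times_1P)$ at level $s/(4\sqrt r)$. This matrix has $\tilde O(d\sqrt k)$ columns in a suitable basis, so the cost is $\tilde O(r^2d^2\sqrt k/s^2)$.

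(c) Draw $j=\lceil C_1r/\sqrt k\rceil$ samples $V=[\boldsymbol v_1,\dots,\boldsymbol v_j]$ from Lemma 1 for $\mathcal M_2(\mathcal B)$ at level $s/(4\sqrt r)$. The cost is $\tilde O(jrkd^2/s^2)$.

(d) Let $O$ be an orthonormal basis for the span of $V$. Apply Lemma 5 to $\mathcal M_3(\mathcal B\times_2O^\top)$ at a level $\tau$ with $\tau^2=cs^2j/(Lr^2)$. The cost is $\tilde O((r^3d^2/j+r^3dk)/s^2)$.

Deflate mode 3 by the projectors from (b) and (d), and call the resulting projector $\Pi$. Step (b) gives $\|\mathcal R\times_1P\times_3\Pi\|_F^2\le s^2/16$.

To bound the rest, put
$$A_i=\mathcal M_3(\mathcal B\times_2\boldsymbol v_i^\top),\qquad G=\mathbb EA_1A_1^\top,\qquad \hat G=\frac1j\sum_iA_iA_i^\top .$$
Since $S\preceq I$, step (a) shows that $\mathbb EA_1^\top A_1$ has norm at most $s^2/\sqrt k$ and trace at most $s^2$. The matrix $\hat G-G$ has rank at most $r$. Lemma 2(ii) therefore gives
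$$\mathbb E\|\hat G-G\|_*\le s^2\sqrt{2r/(j\sqrt k)} .$$
For $C_1$ large, $\|\hat G-G\|_*\le s^2/200$ with probability at least $3/4$.

By Lemma 2(i), $\|V\|^2\le CLr$ w.h.p. For $c$ small, step (d) then gives
$$\operatorname{tr}(\Pi\hat G)\le\|V\|^2r\tau^2/j\le s^2/200 .$$
The singular values of $\mathcal M_2(\mathcal B)$ below the level in (c) contribute at most $s^2/16$ to its squared norm. By the lower bound on $S$,
$$\|\mathcal B\times_3\Pi\|_F^2\le\frac{s^2}{16}+12\operatorname{tr}(\Pi G)\le\frac{s^2}{16}+\frac{3s^2}{25}.$$
The new residual therefore has squared norm at most $s^2/4$.

Deflation never increases the norm, so $L$ repetitions succeed w.h.p. Do this for $s=1,1/2,1/4,\dots$ until $\|\mathcal R\|_F\le\varepsilon/2$. The mode-2 unfolding of $\Theta-\mathcal R$ is then a $d\times\tilde O(kr)$ matrix of rank at most $r$. Lemma 6 learns it at cost $\tilde O((r^2d^2+r^4k^2)/\varepsilon^2)$. Adding the costs and using $2r^3dk\le r^2d^2+r^4k^2$ completes the proof. ∎

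### 3) The tensor-wise class

**Lemma 8.** For $N\ge3$, the tensor-wise class has a learner of cost $rd^N+r^{2N}$.

*Proof.* We begin with two observations.

*Extracting subspaces.* Run a learner on a tensor $\mathcal B$ of norm at most one and multi-linear rank at most $r$, with accuracy $\alpha$ and failure probability at most $\alpha^2$. Let $P_m$ project onto the top $r$ left singular vectors of $\mathcal M_m(\hat{\mathcal B})$. By the Eckart–Young theorem, $\|\mathcal B\times_m(I-P_m)\|_F\le2\|\mathcal B-\hat{\mathcal B}\|_F$. The left side is also at most one, so
$$\mathbb E\|\mathcal B\times_m(I-P_m)\|_F^2\le5\alpha^2 .\tag{2}$$

*Repeating weak progress.* Suppose that each round of deflation lowers $\|\mathcal R\|_F^2$ by an amount $\Delta$ with
$$\mathbb E[\Delta\mid\mathcal R]\ge\kappa\big(\|\mathcal R\|_F^2-\varepsilon^2/4\big),\qquad 1/\kappa=\tilde O(1).\tag{3}$$
After $\lceil L/\kappa\rceil$ rounds, $\mathbb E\|\mathcal R\|_F^2\le e^{-L}+\varepsilon^2/4\le\varepsilon^2/3$. By Markov's inequality and monotonicity, $L$ such blocks of rounds give $\|\mathcal R\|_F\le\varepsilon$ w.h.p.

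Put $\zeta=c\varepsilon/L^3$. Every round below starts by drawing one sample $\boldsymbol w$ from Lemma 1 for $\mathcal M_n(\mathcal R)$ at level $\zeta/\sqrt r$, in a mode $n$ to be specified. This costs $\tilde O(rd^N/\varepsilon^2)$. The slice $\mathcal A=\mathcal R\times_n\boldsymbol w^\top$ satisfies
$$\mathbb E\|\mathcal A\|_F^2\ge\frac{\|\mathcal R\|_F^2-\zeta^2}{12},\qquad \mathbb E\|\boldsymbol w\|^2\le CLr .\tag{4}$$

*The case $N=3$.* Take $n=3$, so that $\bar A=\mathcal A/\|\boldsymbol w\|$ is a $d\times d$ matrix. Let $k=\lceil r^{2/3}\rceil$. For each $m\in\{1,2\}$, do the following.

1. Draw $k$ samples $U=[\boldsymbol u_1,\dots,\boldsymbol u_k]$ from Lemma 1 for $\mathcal M_m(\bar A)$ at level $\zeta/r$. Let $O$ be an orthonormal basis for their span.
2. Learn $\mathcal R\times_mO^\top$ by Lemma 7, with accuracy $\zeta\sqrt{k/r}$.
3. Extract projectors for the two modes other than $m$, as in (2).

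Then deflate by all four projectors.

For the analysis, let $\tilde P_m=P_{\zeta/r}(\mathcal M_m(\bar A))$ and $X_m=\|\mathcal R\times_m\tilde P_m\|_F^2$. The algorithm does not need to know $\tilde P_m$. Since $\bar A$ has rank at most $r$,
$$\mathbb E\|\mathcal A\times_m(I-\tilde P_m)\|_F^2\le r(\zeta/r)^2\,\mathbb E\|\boldsymbol w\|^2\le CL\zeta^2 .$$
Lemma 4 and (4) give
$$\max_{m=1,2}\mathbb EX_m\ge\frac{\|\mathcal R\|_F^2}{24L^2}-CL\zeta^2 .\tag{5}$$

Now condition on $\boldsymbol w$, fix $m$, and let $\boldsymbol u$ be a uniformly chosen column of $U$. It is Gaussian, with covariance between $\tilde P_m/12$ and $I$. Hence $\mathbb E\|\mathcal R\times_m\boldsymbol u^\top\|_F^2\ge X_m/12$. For either projector $P_l$ extracted in step 3, inequality (2) and Lemma 2(i) give
$$\mathbb E\|\mathcal R\times_m\boldsymbol u^\top\times_l(I-P_l)\|_F^2\le\frac{\mathbb E\|U\|^2}{k}\cdot\frac{5\zeta^2k}{r}\le CL\zeta^2 .$$
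A second application of Lemma 4 yields $\mathbb E[\Delta\mid\boldsymbol w]\ge X_m/(24L^2)-CL\zeta^2$. Together with (5),
$$\mathbb E\Delta\ge\frac{\|\mathcal R\|_F^2}{576L^4}-CL\zeta^2 ,$$
which is (3) when $c$ is small.

After $\tilde O(1)$ rounds, $\|\mathcal R\|_F\le\varepsilon$ and every $\Pi_n$ has corank $\tilde O(r)$. By telescoping, $\Theta-\mathcal R$ is a sum of three tensors, each with one side $\tilde O(r)$. Learn each of them by Lemma 7 with accuracy $\varepsilon$. The total error is at most $4\varepsilon$.

Up to logarithms, $\varepsilon^2$ times the total cost is
$$rd^3+kr^2d^2+\frac rk\big(r^2d^2\sqrt k+r^4k^2\big)+r^{5/2}d^2+r^6=O\big(rd^3+r^{8/3}d^2+r^6\big).$$
Since $r^{8/3}d^2=(rd^3)^{2/3}(r^6)^{1/3}$, this is $O(rd^3+r^6)$.

*The case $N\ge4$.* We use induction on $N$. Fix distinct modes $n,a,b$. In each round, learn the order-$(N-1)$ tensor $\mathcal A/\|\boldsymbol w\|$ with accuracy $\zeta/\sqrt r$. Extract $P_a$ and $P_b$, and deflate by both.

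By (2) and (4), Lemma 4 applies with $\eta^2=CL\zeta^2$, and it gives (3). At cost
$$\tilde O\Big(\frac{rd^N+r\,(rd^{N-1}+r^{2N-2})}{\varepsilon^2}\Big)$$
we therefore obtain
$$\Theta=\Theta\times_a(I-\Pi_a)+\Theta\times_a\Pi_a\times_b(I-\Pi_b)+\mathcal R,\qquad\|\mathcal R\|_F\le\varepsilon .$$
Each of the first two terms has a side $\tilde O(r)$. Apply the same procedure to each of them, choosing $a$ and $b$ among its other modes.

This leaves three residuals of norm at most $\varepsilon$, and four tensors with $\tilde O(r^2d^{N-2})$ entries each. Lemma 6 learns the latter at cost $\tilde O((r^4d^{N-2}+r^{2N})/\varepsilon^2)$. Finally,
$$r^4d^{N-2}\le(rd^N)^{1-2/N}(r^{2N})^{2/N}\le rd^N+r^{2N}.$$
In both cases, rescaling $\varepsilon$ by a constant completes the proof. ∎

The case $N=2$ is covered by Lemma 6.

### 4) The slice-wise class and adaptation

We use a *test at level $\alpha$* for a candidate estimate $\hat{\mathcal B}$ of a tensor $\mathcal B$ with $M$ entries. Query $\mathcal G/\alpha$ for a standard Gaussian tensor $\mathcal G$, and subtract $\langle\mathcal G,\hat{\mathcal B}\rangle/\alpha$. The result is centered normal with variance $1+\|\mathcal B-\hat{\mathcal B}\|_F^2/\alpha^2$. Accept if the mean square of $CL$ independent copies is at most 3.

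W.h.p., this test accepts errors up to $\alpha$, rejects errors above $2\alpha$, and costs $\tilde O(M/\alpha^2)$ for $\alpha\le1$.

**Lemma 9.** The slice-wise class has a learner of cost $rD+r^2\max(p_1,p_2)^2$.

*Proof.* Put $\tau^2=\varepsilon^2/(8r)$. For each slice, first test the zero estimate at level $\tau$. If it is rejected, try $k=1,2,4,\dots$. For each $k$, run the matrix learner of Lemma 6 with rank $k$ and accuracy $\sqrt k\,\tau$, and test its output at that level. Stop at the first acceptance.

W.h.p., zero slices are accepted immediately, with no error. A slice of rank $r_i\ge1$ is accepted immediately or at some $k<2r_i$, with squared error at most $8r_i\tau^2$. The squared errors sum to at most $\varepsilon^2$. The total cost is
$$\tilde O\Big(\big(D+\textstyle\sum_ir_i(p_1+p_2)^2\big)/\tau^2\Big).\qquad\blacksquare$$

To prove Theorem 1, list the classes whose parameter $r$ is a power of two or is maximal. There are $O(\log 2D)$ of them, and one contains $\Theta^*$ with complexity $O(Q(\Theta^*))$. Run their learners with accuracy $\varepsilon/2$, in increasing order of complexity. Return the first output that passes the test at level $\varepsilon/2$. Every class has $Q\ge D$, so the tests fit within the claimed cost. ∎

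## Appendix E. Proof of Theorem 2

Let $\rho=\|\Theta^*\|_F$. With probability $1-O(1/T)$, every run of the estimator is correct, and a run with accuracy $\alpha$ lasts at most $\bar Q/\alpha^2$ rounds, where $\bar Q=\tilde O(Q(\Theta^*))$. The complementary event contributes $O(1)$ to the expected regret.

At the end of an exploration round $t$, the run with accuracy $\varepsilon/2$ has not finished. Summing the lengths of the runs gives $t\le6\bar Q/\varepsilon^2$. If the algorithm does not commit at this point, then
$$\rho\le\|\hat\Theta\|_F+\varepsilon\le3\varepsilon\sqrt{T/t}\le8\sqrt{\bar QT}/t .$$
The number $t_0$ of exploration rounds therefore satisfies $\rho t_0\le8\sqrt{\bar QT}+1$. These rounds incur regret at most $2k_\mu\rho t_0$.

Suppose that the algorithm commits because $\|\hat\Theta\|_F\ge2\varepsilon\sqrt{T/t_0}$. Then $\rho\ge\varepsilon\sqrt{T/t_0}$, and the chosen arm $\mathcal X$ satisfies
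$$\rho-\langle\mathcal X,\Theta^*\rangle=\frac\rho2\Big\|\mathcal X-\frac{\Theta^*}\rho\Big\|_F^2\le\frac{2\varepsilon^2}\rho\le\frac{2\rho t_0}T .$$
If it commits because $\varepsilon\le1/T$, this gap is at most $2\varepsilon\le2/T$. In either case the total regret is $O(\sqrt{\bar QT})$. The bound $2k_\mu T$ always holds. ∎

## Appendix F. Proof of Theorem 3

We embed the interaction in continuous time. Hold each arm fixed for one unit of time, and let
$$dY_t=\langle\mathcal X_t,\Theta^*\rangle\,dt+dB_t ,$$
where $B$ is a Brownian motion. The rewards are the increments of $Y$ over unit intervals.

Put
$$u=e^{20}m,\qquad b=30u,\qquad v=ub,\qquad\eta=\sqrt{v/T}.$$
Define an online least-mean-squares predictor by
$$\mathcal W_0=0,\qquad d\mathcal W_t=\eta\,\mathcal X_t\big(dY_t-\langle\mathcal X_t,\mathcal W_t\rangle\,dt\big),$$
and let $e_t=\langle\mathcal X_t,\Theta^*-\mathcal W_t\rangle$. Let $\tau$ be the first time at which $\|\mathcal W_t\|_F=b$, or $|\langle\Theta^*,\mathcal W_t\rangle|=v$, or $t=T$.

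Itô's formula for $\|\Theta^*-\mathcal W_t\|_F^2$ gives
$$\mathbb E\|\mathcal W_\tau\|_F^2+2\eta\,\mathbb E\int_0^\tau e_t^2\,dt\le2\,\mathbb E\langle\Theta^*,\mathcal W_\tau\rangle+\eta^2T\le3v .\tag{6}$$
In particular, $\mathbb P(\|\mathcal W_\tau\|_F=b)\le3v/b^2=1/10$.

Let $\mathbb P_0$ be the law under which $Y$ has drift $\langle\mathcal X_t,\mathcal W_t\rangle$, and $\Theta^*$ is drawn from the prior independently of the interaction. Consider the joint laws of $\Theta^*$, the policy's random seed and the path up to $\tau$. The process $e_t$ is bounded up to $\tau$, so Girsanov's theorem and (6) give
$$\operatorname{KL}(\mathbb P\,\|\,\mathbb P_0)=\frac12\,\mathbb E\int_0^\tau e_t^2\,dt\le\frac34\sqrt{vT}\le p ,$$
provided that $T\le p^2/(17u^2)$.

Let $\bar{\mathcal X}$ be the average arm, and define
$$\mathcal E=\big\{|\langle\Theta^*,\mathcal W_\tau\rangle|=v\big\}\cup\big\{\tau=T,\ \langle\bar{\mathcal X},\Theta^*\rangle>u\big\}.$$
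Under $\mathbb P_0$, the process $\mathcal W$ stopped when its norm reaches $b$ is a martingale independent of $\Theta^*$. By Doob's inequality, the first event has $\mathbb P_0$-probability at most $(mb/v)^p=e^{-20p}$. By Markov's inequality, the second has $\mathbb P_0$-probability at most $(m/u)^p=e^{-20p}$. The data-processing inequality now gives
$$\mathbb P(\mathcal E)\le\frac{p+\log2}{20p-\log2}<\frac1{10}.$$
Outside $\mathcal E\cup\{\|\mathcal W_\tau\|_F=b\}$, we have $\tau=T$ and $\langle\bar{\mathcal X},\Theta^*\rangle\le u$. ∎

## Appendix G. Proofs of Corollaries 1 and 2

The upper bounds follow from Theorem 2. The lower bounds need one more lemma.

**Lemma 10.** In the Gaussian model on the unit ball of $\mathbb R^M$, the minimax regret over $s$-sparse vectors of norm at most one is at least $c\min\{T,\sqrt{sMT}\}$, for $1\le s\le M$.

*Proof.* Put $\rho^2=\min\{1,2^{-13}sM/T\}$. Take $s$ disjoint groups of $\lfloor M/s\rfloor$ coordinates. Independently in each group $g$, place one entry $\pm\rho/\sqrt s$ with uniform position and sign. Write $\boldsymbol\theta^g$ and $\boldsymbol x_t^g$ for the restrictions of the parameter and the arm to group $g$.

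Call round $t$ *early* for $g$ if $\sum_{t'\le t}\|\boldsymbol x^g_{t'}\|^2\le16T/s$. This is determined before $y_t$ is observed. Let $Z_g$ be the sum of $\langle\boldsymbol x_t^g,\boldsymbol\theta^g\rangle$ over these rounds. By the Cauchy–Schwarz inequality, $|Z_g|\le4\rho T/s$.

Let $\mathbb P_g$ be the law under which the rewards omit $\boldsymbol\theta^g$. Under $\mathbb P_g$ the arms are independent of $\boldsymbol\theta^g$, so $Z_g$ has mean zero. For the joint laws of the parameter and the early rounds,
$$\operatorname{KL}(\mathbb P_g\,\|\,\mathbb P)\le\frac12\cdot\frac{2\rho^2}M\cdot\frac{16T}s\le2^{-9}.$$
Pinsker's inequality gives $\mathbb EZ_g\le2\cdot2^{-5}\cdot4\rho T/s=\rho T/(4s)$.

Any round fails to be early for at most $s/16$ groups, and these groups contribute at most $\rho/4$ to its mean reward. The expected total reward is thus at most $\rho T/2$, while the optimum is $\rho T$. ∎

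*The term $f\sqrt T$.* The tensor-wise class contains the subspace of tensors supported on an $r\times\dots\times r$ block, which has dimension $r^N$. It also contains the subspace
$$\Big\{\sum_{i\le r}\boldsymbol u_i\otimes\boldsymbol e_i\otimes\dots\otimes\boldsymbol e_i:\ \boldsymbol u_i\in\mathbb R^d\Big\},$$
which has dimension $dr$. The slice-wise class contains all arrays supported on $r$ fixed rows or columns of length $\max(p_1,p_2)$.

Each class therefore contains a subspace of dimension $f'\ge f/2$. Projecting the arms onto it and applying Lemma 10 with $s=M=f'$ gives $R_T^\star\ge c\min\{T,f\sqrt T\}$.

*The term $\sqrt{rDT}$ for the slice-wise class.* This class contains all $r$-sparse tensors, so Lemma 10 applies directly.

*The term $\sqrt{rDT}$ for the tensor-wise class.* Let
$$\mathcal Z=r^{-N/2}\,\mathcal G\times_1Z_1\cdots\times_NZ_N,$$
where the core $\mathcal G\in\mathbb R^{r\times\dots\times r}$ and the factors $Z_n\in\mathbb R^{d\times r}$ have independent standard normal entries.

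For a fixed unit tensor $\mathcal X$, the variable $\langle\mathcal X,\mathcal Z\rangle$ is normal given the factors, with variance
$$V=r^{-N}\|\mathcal X\times_1Z_1^\top\cdots\times_NZ_N^\top\|_F^2 .$$
Applying one factor $Z_n^\top/\sqrt r$ multiplies the squared norm by a convex combination of $\chi_r^2/r$ variables. Since $\mathbb E(\chi^2_r/r)^r\le3^r$ and $\mathbb E(\chi^2_r/r)^2\le3$, successive conditioning gives $\mathbb EV^r\le3^{Nr}$ and $\mathbb EV^2\le3^N$. Hence
$$\big(\mathbb E|\langle\mathcal X,\mathcal Z\rangle|^{2r}\big)^{1/(2r)}\le3^{N/2}\sqrt{2r},\qquad\mathbb E\|\mathcal Z\|_F^2=D,\qquad\mathbb E\|\mathcal Z\|_F^4\le3^{N+1}D^2 .$$

By the Paley–Zygmund inequality, the event $\|\mathcal Z\|_F^2\ge D/2$ has probability at least $c$. Condition on this event and set $\Theta^*=\rho\mathcal Z/\|\mathcal Z\|_F$. This prior is supported on the class. It satisfies the moment condition of Theorem 3 with $p=2r$ and $m=C\rho\sqrt{r/D}$.

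Choose $\rho=\min\{1,c\sqrt{rD/T}\}$ with $c$ small, so that the horizon condition of Theorem 3 holds. If $D/r$ exceeds a large constant, the average mean reward is at most $\rho/2$ with probability at least $4/5$. The expected regret is then at least $2\rho T/5$. Otherwise $rD=O(f^2)$, and the term $f\sqrt T$ already gives the claim. ∎

## Appendix H. Proof of Corollary 3

For a unit tensor $\mathcal V$, choose the offered arm with the largest inner product with $\mathcal V$. By rotation invariance, its mean is $\alpha_K\mathcal V$ for some $\alpha_K\in(0,1]$ that does not depend on $\mathcal V$. To imitate the arm $s\mathcal V$ with $0\le s\le1$, use the directions $\pm\mathcal V$ with probabilities $(1\pm s)/2$.

The rewards then follow the linear model on the ball with parameter $\alpha_K\Theta^*$, with additional centered noise bounded by 2. The best offered arm has expected reward $\alpha_K\|\Theta^*\|_F$, so the two expected regrets coincide. Theorem 2 applies, and it does not require knowledge of $\alpha_K$.

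Conversely, any policy for $K$ contexts can be run on the ball by generating the contexts internally. The two expected regrets differ by at most $(1-\alpha_K)T$, which tends to zero as $K\to\infty$ for fixed $D$ and $T$. ∎
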